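\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}_{sa}}

\title{An Operator Weight Approach\\ to Hayashi's Randomness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi characterized the quantum statistical models in which a random
measurement attains the best Cram\'er-Rao type bound. His proof of necessity
depends on a strong duality theorem. We prove the characterization directly.
When his condition fails, replacing two probabilities of the best random
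measurement by operators keeps it locally unbiased and lowers its error.
\end{abstract}

\section{Introduction}
In a quantum model with several parameters, the Cram\'er-Rao inequality given by
the symmetric logarithmic derivatives (SLDs) is generally not attainable. One
therefore fixes a weight $g$ and minimizes $\tr gV$ over the covariance matrices
$V$ of locally unbiased measurements. See Ref.~\cite{Holevo}. A natural candidate
for the minimum is a random measurement, which chooses an SLD by lot and measures
it. Hayashi proved that this candidate is optimal if and only if $X\rho X$ is the
same operator for all SLDs $X$ of norm one. See Theorem~7 of Ref.~\cite{H01}.
Our purpose is to give an elementary proof of that theorem.

Random measurements for two parameters were studied by Nagaoka and Fujiwara.
See Refs.~\cite{Nagaoka,Fujiwara}. Their optimality in a spin 1/2 system has
other proofs, by Gill and Massar and by Yamagata, and Yamagata recently extended
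it to spin factors. See Refs.~\cite{GM,Y10,Y26}. These proofs establish
optimality for particular models.

For the necessity of the condition, the only proof known to us is Hayashi's. He
shows that an infinite dimensional linear program has no duality gap, obtains an
optimal Lagrange multiplier by compactness, and identifies the multiplier with
two matrix lemmas. The duality has since been recast by Hayashi and Ouyang and
rederived by Yamagata and Ikeura. See Refs.~\cite{HO,YI}. Our proof uses no form
of strong duality and no existence theorem. We write down a better measurement
and differentiate its error once.

In \S\ref{setting} and \S\ref{limit}, we fix the notation and prove two easy
facts, both due to Hayashi in this generality.

In \S\ref{weights}, we construct measurements whose weights are operators. The
decomposition used there is the one that Matsumoto applies to a state and a
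tangent vector in reverse estimation. See Ref.~\cite{Matsumoto}. First order
variation of a measurement is also familiar from the optimality conditions of
quantum detection theory. See Refs.~\cite{Holevo73,YKL}. What we add is their use
to deform a random measurement with no loss of local unbiasedness.

In \S\ref{main}, we prove the theorem, and in \S\ref{spin} we apply it to a
spin 1/2 system.

The appendices are supplements, and the proof in \S\ref{main} does not use them.
Appendix~\ref{infinite} removes the assumption of finite dimension, which is made
in Ref.~\cite{H01} but not in its earlier version, Ref.~\cite{H97}.
Appendix~\ref{duality} gives a short proof of the duality theorem itself.

Throughout, $\Tr$ and $1$ are the trace and the identity on the Hilbert space
$\cH$, while $\tr$ and $I$ are those on $\R^n$.

\section{SLD coordinates and locally unbiased measurements}\label{setting}
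Let $\dim\cH<\infty$, and let $\rho$ be a state of an $n$-parameter model $P$.
We allow $\rho$ to be singular. The tangent space $T_\rho P$ is an
$n$-dimensional real space of traceless operators
$\rho\circ X:=\frac12(\rho X+X\rho)$, where $X$ is selfadjoint. These operators
$X$ are the SLDs. With the inner product
$\langle X|Y\rangle:=\Tr(\rho\circ X)Y$, and modulo operators of norm zero, they
form the space $T^*_\rho P$. An operator of norm zero annihilates $\rho$, so
$X\rho Y$ does not depend on the representatives.

Fix an orthonormal basis $L_1,\dots,L_n$ of $T^*_\rho P$. For $u\in\R^n$, put
\[
L_u:=\sum_i u_iL_i,\qquad D_u:=\rho\circ L_u,\qquad \sigma_u:=L_u\rho L_u .
\]
Then
\begin{equation}\label{basic}
\Tr\rho L_u=0,\qquad \Tr D_vL_u=u\cdot v,\qquad \Tr\sigma_u=|u|^2 .
\end{equation}
We identify $T_\rho P$ with $\R^n$ through $x\mapsto D_x$. The SLD metric $J$
becomes $I$, so the quantity $(\tr\sqrt{Jg})^2$ of Ref.~\cite{H01} becomes
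$(\tr\sqrt g)^2$.

\begin{defi}
A measurement is a positive operator valued measure $M$ on $\R^n$ with
$M(\R^n)=1$. It is \emph{locally unbiased} if
\[
\int x\,\Tr\rho M(dx)=0,\qquad \int x\,\Tr D_vM(dx)=v\quad(v\in\R^n),
\]
with absolutely convergent integrals. For a real symmetric matrix $g\ge0$, write
$g(x,x):=x^Tgx$. The covariance matrix and the deviation of $M$ are
\[
V(M):=\int xx^T\,\Tr\rho M(dx),\qquad
\cD_g(M):=\int g(x,x)\Tr\rho M(dx).
\]
The \emph{attainable Cram\'er-Rao type bound} $C(g)$ is the infimum of $\cD_g(M)$
over locally unbiased $M$. The set of finite covariance matrices of such $M$ is
denoted by $\cV$.
\end{defi}

For $g>0$ we have $C(g)=\inf_{V\in\cV}\tr gV$. Lower bounds come from integrating
an operator inequality.

\begin{lem}\label{weak}
Let $g\ge0$, let $a$ be a real $n\times n$ matrix, and let $S$ be a selfadjoint
operator. Suppose that
\begin{equation}\label{feasible}
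R(x):=g(x,x)\rho-D_{ax}-S\ge0\qquad(x\in\R^n).
\end{equation}
Then $\cD_g(M)\ge\tr a+\Tr S$ for every locally unbiased $M$.
\end{lem}
\begin{proof}
We may assume $\cD_g(M)<\infty$. Local unbiasedness gives
\[
\int\Tr R(x)M(dx)=\cD_g(M)-\tr a-\Tr S .
\]
Over any cube, this integral is a limit of Riemann sums
$\sum_k\Tr R(x_k)M(B_k)\ge0$. Let the cube increase to $\R^n$.
\end{proof}

\section{Random limit}\label{limit}
\begin{defi}
A \emph{random measurement} is given by a probability measure $p$ on
$\R^n\times\R^n$. One draws $(x,u)$ from $p$, measures $L_u$, and outputs
$\lambda x$ if the result is $\lambda$. The subset of $\cV$ obtained from random
measurements is denoted by $\cV_R$.
\end{defi}

By (\ref{basic}), the covariance matrix of $p$ is $V(p)=\int|u|^2xx^T\,dp$. When
it is finite, $p$ is locally unbiased if and only if
\begin{equation}\label{unbiased}
\int xu^T\,dp=I .
\end{equation}
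(Fubini's theorem applies because, by the Schwarz inequality, the spectral
measure $E$ of $L_u$ satisfies $\int|\lambda|\,|\Tr D_vE(d\lambda)|\le|u||v|$.)

\begin{lem}\label{random}
Every real symmetric $V>0$ with $\tr V^{-1}\le1$ belongs to $\cV_R$. For every
$g>0$,
\[
\min_{V\in\cV_R}\tr gV=(\tr\sqrt g)^2 .
\]
\end{lem}
\begin{proof}
Write $V^{-1}=\sum_iw_ie_ie_i^T$ with orthonormal $e_i$. Draw $(e_i/w_i,e_i)$
with probability $w_i$, and $(0,0)$ with the remaining probability. Then
(\ref{unbiased}) holds and $V(p)=V$.

For any $V(p)\in\cV_R$, (\ref{unbiased}) and the Schwarz inequality give
\[
(\tr\sqrt g)^2=\Bigl(\int u\cdot\sqrt g\,x\;dp\Bigr)^2
\le\int|u|^2g(x,x)\,dp=\tr gV(p).
\]
Equality holds for $V=(\tr\sqrt g)\,g^{-1/2}$, which has $\tr V^{-1}=1$.
\end{proof}

\section{Operator weights}\label{weights}
In a random measurement, the probabilities of the several SLDs are numbers with
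sum one. They can be replaced by operators with sum one.

\begin{lem}\label{key}
Let $x_k,u_k\in\R^n$ $(1\le k\le m)$ satisfy $\sum_kx_ku_k^T=I$. Let
$A_1,\dots,A_m$ be positive invertible operators with $\sum_kA_k=1$. Then, for
every $g\ge0$,
\begin{equation}\label{upper}
C(g)\le\sum_k g(x_k,x_k)\,\Tr\sigma_{u_k}A_k^{-1}.
\end{equation}
\end{lem}
\begin{proof}
Take the spectral decompositions
$A_k^{-1/2}L_{u_k}A_k^{-1/2}=\sum_\lambda\lambda E_{k\lambda}$, and put
$M_{k\lambda}:=A_k^{1/2}E_{k\lambda}A_k^{1/2}\ge0$. Then
\[
\sum_\lambda M_{k\lambda}=A_k,\qquad
\sum_\lambda\lambda M_{k\lambda}=L_{u_k},\qquad
\sum_\lambda\lambda^2M_{k\lambda}=L_{u_k}A_k^{-1}L_{u_k}.
\]
By the first identity, the $M_{k\lambda}$ form a measurement. Give the outcome
$(k,\lambda)$ the value $\lambda x_k$. By the second identity and (\ref{basic}),
\[
\sum_{k,\lambda}\lambda x_k\Tr\rho M_{k\lambda}=0,\qquad
\sum_{k,\lambda}\lambda x_k\Tr D_vM_{k\lambda}=\sum_kx_k(u_k\cdot v)=v ,
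\]
so the measurement is locally unbiased. By the third, its deviation is the right
side of (\ref{upper}).
\end{proof}

\section{Randomness condition}\label{main}
\begin{thm}[Hayashi]\label{thm}
The following are equivalent.
\begin{enumerate}
\item[(i)] The operator $X\rho X$ is the same for all $X\in T^*_\rho P$ of norm
one.
\item[(ii)] Some orthonormal basis $X_1,\dots,X_n$ of $T^*_\rho P$ satisfies
$X_i\rho X_j+X_j\rho X_i=0$ and $X_i\rho X_i=X_j\rho X_j$ whenever $i\ne j$.
\item[(iii)] $\cV=\cV_R$.
\item[(iv)] $C(g)=(\tr\sqrt g)^2$ for some $g>0$.
\end{enumerate}
\end{thm}

\begin{defi}
Following Hayashi, we call $T_\rho P$ a \emph{random model} when these conditions
hold.
\end{defi}

\begin{proof}
(i)$\Leftrightarrow$(ii). Under (ii), $X=\sum_ic_iX_i$ satisfies
$X\rho X=|c|^2X_1\rho X_1$. Conversely, apply (i) to $L_i$, $L_j$ and
$(L_i+L_j)/\sqrt2$.

\medskip\noindent
(i)$\Rightarrow$(iii). We use Hayashi's completed square. Let $\sigma$ be the
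common value in (i), so that $\Tr\sigma=1$. Writing any $y\in\R^n$ as $\lambda u$
with $|u|=1$, we get
\[
|y|^2\rho-2D_y+\sigma=(L_u-\lambda)\rho(L_u-\lambda)\ge0 .
\]
Put $y=Bx$ with $B$ real symmetric. Lemma~\ref{weak} with
$(g,a,S)=(B^2,2B,-\sigma)$ shows that every $V\in\cV$ satisfies
\[
\tr B^2V\ge2\tr B-1 .
\]
If $Vv=0$ for a unit vector $v$, then $B=vv^T$ gives $0\ge1$. So $V$ is
invertible, and $B=V^{-1}$ gives $\tr V^{-1}\le1$. By Lemma~\ref{random},
$V\in\cV_R$.

\medskip\noindent
(iii)$\Rightarrow$(iv). This holds for every $g>0$, by Lemma~\ref{random}.

\medskip\noindent
(iv)$\Rightarrow$(i). Scale $g$ so that $W:=\sqrt g$ has trace one. Then
$C(g)=1$. Take any unit vectors $u_1,u_2$, and put
$H:=\sigma_{u_1}-\sigma_{u_2}$. We must show that $H=0$.

For small $w>0$, the matrix $W-w(u_1u_1^T+u_2u_2^T)$ is positive definite.
Diagonalizing it, we obtain
\[
W=\sum_{k=1}^{n+2}w_ku_ku_k^T,\qquad |u_k|=1,\quad w_k>0,\quad w_1=w_2=w .
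\]
Taking the trace gives $\sum_kw_k=1$. The vectors $x_k:=w_kW^{-1}u_k$ satisfy
$\sum_kx_ku_k^T=I$ and $g(x_k,x_k)=w_k^2$. For small $t>0$, apply Lemma~\ref{key}
with
\[
A_1=w(1+tH),\qquad A_2=w(1-tH),\qquad A_k=w_k\quad(k\ge3).
\]
Since each $\sigma_{u_k}$ has trace one,
\begin{align*}
1=C(g)&\le w\Tr\sigma_{u_1}(1+tH)^{-1}+w\Tr\sigma_{u_2}(1-tH)^{-1}+1-2w\\
&=1-tw\Tr H^2+O(t^2).
\end{align*}
Hence $\Tr H^2=0$, and $H=0$.
\end{proof}

\section{Spin 1/2 model}\label{spin}
\begin{cor}[Hayashi]
Every model on $\cH=\mathbf{C}^2$ is a random model. In particular,
$C(g)=(\tr\sqrt g)^2$ for all $g>0$.
\end{cor}
\begin{proof}
Let $X$ be an SLD of norm one. In an eigenbasis of $X$, write
\[
X=\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix},\qquad
\rho=\begin{pmatrix}p&c\\ \bar c&q\end{pmatrix}.
\]
We have $p+q=1$, $p\alpha+q\beta=0$ and $p\alpha^2+q\beta^2=1$. These force
$p\alpha^2=q$, $q\beta^2=p$ and $\alpha\beta=-1$. Thus $X\rho X=1-\rho$, and (i)
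holds.
\end{proof}

\section{Conclusions}
The two directions of the randomness theorem follow from a completed square and
from the explicit upper bound (\ref{upper}). That bound also explains the
condition. At the best random measurement, its gradient with respect to $A_k$ is
$-\sigma_{u_k}$. If two of these gradients differ, moving an operator from one
weight to the other lowers the error.

\appendix
\bigskip\noindent{\LARGE\bf Appendices}

\section{Infinite dimensional system}\label{infinite}
Let $\cH$ be separable. As in Ref.~\cite{H01}, each SLD is represented by a
selfadjoint, possibly unbounded, operator $L_u$ for which $\xi_u:=L_u\rho^{1/2}$
is Hilbert-Schmidt and linear in $u$. Products are read as
\[
L_u\rho L_v=\xi_u\xi_v^*,\qquad
D_u=\tfrac12(\xi_u\rho^{1/2}+\rho^{1/2}\xi_u^*),\qquad
\Tr D_vL_u=\operatorname{Re}\Tr\xi_v^*\xi_u .
\]

\begin{thm}
Theorem~\ref{thm} holds for separable $\cH$.
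\end{thm}
\begin{proof}
Lemma~\ref{weak}, with $S$ of trace class, and Lemma~\ref{random} keep their
proofs. The completed square is
$(\xi_u-\lambda\rho^{1/2})(\xi_u-\lambda\rho^{1/2})^*$. It remains to prove
(\ref{upper}) when the $A_k$ have bounded inverses.

Truncating the spectrum of $L_i$ gives a sequence of bounded selfadjoint $Y_i$
with $Y_i\rho^{1/2}\to L_i\rho^{1/2}$ in the Hilbert-Schmidt norm. Then
$\Tr\rho Y_i\to0$, and the matrix $G_{ij}:=\Tr(\rho\circ L_j)Y_i$ tends to $I$.
Replace $Y_i$ by $\sum_j(G^{-1})_{ij}(Y_j-\Tr\rho Y_j)$. The convergence is
preserved, and $Y_u:=\sum_iu_iY_i$ now satisfies $\Tr\rho Y_u=0$ and
$\Tr D_vY_u=u\cdot v$.

These are the only properties of $L_u$ used in Lemma~\ref{key}. Its proof, with
spectral integrals in place of sums, gives (\ref{upper}) with $Y_u\rho Y_u$ in
place of $\sigma_u$. Finally, $Y_u\rho Y_u\to\sigma_u$ in the trace norm.
\end{proof}

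\section{Proof of the duality theorem}\label{duality}
Let $\cH$ be separable, and let $\cB$ be the space of bounded selfadjoint
operators. The second equality below, with a supremum, is Theorem~6 of
Ref.~\cite{H01}. The first is left open there for $\dim\cH=\infty$.

\begin{thm}
For every $g\ge0$,
\[
C(g)=\max_{(a,S)}\,(\tr a+\Tr S),\qquad
C(g)=\max_{(a,s)}\,(\tr a+s(1)).
\]
The first maximum is over the pairs satisfying (\ref{feasible}) with $S$ of trace
class. The second is over the pairs in which $s$ is a bounded linear functional
on $\cB$ and
\begin{equation}\label{functional}
\Tr D_{ax}F+s(F)\le g(x,x)\Tr\rho F\qquad(x\in\R^n,\ 0\le F\in\cB).
\end{equation}
\end{thm}

We use the standard method of supporting a value function. See
Ref.~\cite{Rockafellar}. Yamagata and Ikeura use this method for finite
dimensional $\cH$ in Ref.~\cite{YI}.

\begin{proof}
Step 1: a value function. For $F\in\cB$, let $d(F)\in\R^n$ be defined by
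$v\cdot d(F)=\Tr D_vF$. A finite family of pairs $(x_k,F_k)$ with $F_k\ge0$ has
\[
\text{response }\sum_kx_kd(F_k)^T,\qquad
\text{total }\sum_kF_k,\qquad
\text{cost }\sum_kg(x_k,x_k)\Tr\rho F_k .
\]
Let $\phi(B,A)\in[0,\infty]$ be the infimum of the cost over families with
response $B$ and total $A$. Joining families and scaling the $F_k$ show that
$\phi$ is sublinear, with $\phi(0,0)=0$.

Put $e:=(I,1)$. A family with response $I$ and total $1$ becomes a locally
unbiased measurement when we subtract the mean from every $x_k$. This keeps the
response, since $d(1)=0$, and does not raise the cost. Hence $\phi(e)\ge C(g)$.

The map $v\mapsto D_v$ is injective, so the vectors $d(F)$ with $F\ge0$ span
$\R^n$. Thus every $B$ is a response. The replacement
$(x_k,F_k)\mapsto(x_k/\epsilon,\epsilon F_k)$ keeps the response and makes the
total as small as we wish, and we may then adjoin a pair $(0,F)$. So $\phi(B,A)$
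is finite whenever $A$ is positive with bounded inverse.

\medskip\noindent
Step 2: a multiplier. On $\R^{n\times n}\times\cB$, define
\[
q(z):=\inf_{t\ge0}\,[\phi(z+te)-t\phi(e)].
\]
By Step 1, $\phi(\pm z+te)$ is finite for large $t$. Together with
\[
\phi(z+te)+\phi(-z+t'e)\ge(t+t')\phi(e),
\]
this shows that $q$ is finite. It is sublinear, $q\le\phi$, and
$q(-e)\le-\phi(e)$. The Hahn-Banach theorem gives a linear functional
$\ell\le q$. Write $\ell(B,A)=\tr aB+s(A)$. Then
\[
\tr a+s(1)=\ell(e)\ge\phi(e)\ge C(g).
\]
Applying $\ell\le\phi$ to the single pair $(x,F)$ gives (\ref{functional}). The
case $x=0$ shows that $-s$ is positive, so $s$ is bounded.

\medskip\noindent
Step 3: passing to trace class. Let $(a,s)$ be any pair satisfying
(\ref{functional}), so that $-s$ is positive. Take the normal part of $s$, that
is, the operator $S\le0$ with
$\langle\psi|S|\psi\rangle=s(|\psi\rangle\langle\psi|)$. For every projection
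$\Pi$ of finite rank, $\Tr S\Pi=s(\Pi)\ge s(1)$. Hence $S$ is of trace class and
$\Tr S\ge s(1)$. Taking $F=|\psi\rangle\langle\psi|$ in (\ref{functional}) gives
(\ref{feasible}). By Lemma~\ref{weak},
\[
\tr a+s(1)\le\tr a+\Tr S\le C(g).
\]
For the pair of Step 2, both inequalities are equalities. Lemma~\ref{weak} also
bounds every other pair $(a,S)$, so both maxima equal $C(g)$.
\end{proof}

\end{document}
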